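# The Layering Bound for Random-Edge on Abstract Cubes Is Almost Tight

Claude

*Autonomous unpublished manuscript*

**Abstract.** An *Acyclic Unique Sink Orientation* (AUSO) of the $n$-cube is $(k,\ell)$-*layered* if its non-sink vertices can be arranged in $k$ layers above the sink so that no edge leads up, and from each of them some directed path of length at most $\ell$ leads down. Hansen and Zwick observed that Random-Edge takes at most $k\ell n^\ell$ expected steps on such an AUSO, as it eventually follows these paths by chance. We show that this crude bound is almost tight. For some constant $c>0$, all large $n$, and all $k\ge 2n$ and $\ell\ge1$ with $kn^\ell\le 2^{cn}$, we construct a $(k,\ell)$-layered AUSO on which Random-Edge, from a suitable vertex, takes at least $\frac{k}{\log k}(cn/\log^3 n)^\ell$ steps with high probability. It follows that the $O(n^{\ell+1})$ bound for $\ell$-*nice* orientations has the right exponent for every fixed $\ell$, which was known for $\ell=1$. The *decomposable* AUSOs behind earlier lower bounds cannot give these results: with $k$ blocks of size $\ell$, they are solved in at most $6k^2\ell!$ expected steps.

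**Keywords and phrases** Simplex algorithm, Random-Edge, Acyclic Unique Sink Orientations, layered orientations, niceness

## 1 Introduction

**Random-Edge on abstract cubes.** A generic linear objective function orients the graph of a polytope so that there are no directed cycles and each face has exactly one sink. Orientations of the hypercube with these two properties are called *Acyclic Unique Sink Orientations* (AUSOs) [12]. They are a standard testing ground for pivoting rules. Random-Facet finds the sink of an $n$-dimensional AUSO in at most $e^{2\sqrt n}$ expected steps (Gärtner [3]), and Hansen and Zwick [7] recently gave a faster algorithm. Every algorithm needs $n^{\Omega(\log n)}$ queries [14].

Random-Edge is the rule that leaves each vertex along a uniformly random outgoing edge. Matoušek and Szabó [8] showed that it may need $2^{\Omega(n^{1/3})}$ steps on an AUSO, and Hansen and Zwick [6] raised this to $2^{\Omega(\sqrt{n\log n})}$. Friedmann et al. [2] proved a subexponential lower bound for linear programs. Hansen et al. [5] proved an upper bound of $1.8^n$ for AUSOs.

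**Layered and nice orientations.** Much better upper bounds hold when irreversible progress is always a few steps away. Hansen and Zwick [6] captured this by the notion of a $(k,\ell)$-*layered* AUSO. Random-Edge follows a given path of length $\ell$ with probability at least $n^{-\ell}$, so it crosses all $k$ layers in at most $k\ell n^\ell$ expected steps. They used this bound to explain the limits of their construction, and proposed it as a route to better general upper bounds.

Welzl [13] had earlier introduced $\ell$-*nice* orientations, in which some coordinate can always be retired for good within $\ell$ steps. The same argument gives a bound of $O(n^{\ell+1})$ for them (Gärtner and Thomas [4]). For $\ell=1$ this is tight, by the analysis of the Klee-Minty cube due to Balogh and Pemantle [1]. The AUSOs of [6] match the layering bound up to a constant factor *in the exponent* when $\ell$ is about $\sqrt{n/\log n}$. For fixed $\ell\ge2$, we know of no earlier superquadratic lower bound on $\ell$-nice AUSOs.

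The argument behind these upper bounds looks wasteful. It treats every deviation from the chosen path as a loss of all progress along it, whereas in a cube most steps change coordinates that the path does not use. It is natural to hope for a bound of the form $f(\ell)\cdot k\cdot n^{O(1)}$.

**Our results.** No such bound exists. There is a constant $c>0$ such that, for large $n$, whenever $k\ge2n$ and $kn^\ell\le2^{cn}$, the worst-case expected number of steps on $(k,\ell)$-layered $n$-AUSOs lies between

$$\frac{k}{\log k}\left(\frac{cn}{\log^3 n}\right)^{\ell}\qquad\text{and}\qquad k\ell n^\ell$$

(Theorem 17). It is therefore $(kn^\ell)^{1\pm o(1)}$ throughout this range. The restriction on $kn^\ell$ is needed, up to the value of $c$, since no directed path has $2^n$ edges. For $\ell$-nice AUSOs with $2\le\ell\le cn/\log n$ we obtain the lower bound $(cn/\log^3n)^{\ell+1}$ (Theorem 20). At the top of the range these bounds are $2^{\Omega(n)}$, which exceeds the bound of [6]. That case needs only Section 3. The rest of the paper is needed to match the upper bound for each $k$ and $\ell$.

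The hope expressed above is justified for the *decomposable* AUSOs used in [2, 6, 8]. On these we improve $k\ell n^\ell$ to $6k^2\ell!$ (Theorem 21). All our orientations are abstract, and we do not claim that they come from linear programs.

**Techniques.** We use the products of Schurr and Szabó [11], the random reshuffles of Matoušek and Szabó [8], and the path AUSO of Hansen and Zwick [6]. We add two constructions.

The *guarded path* is an AUSO with a layer that can always be left in $\ell$ steps, but in which the coordinates that must be flipped keep changing. An attempt to leave exposes nearly linearly many edges, any of which moves the exit. Morris's cyclic orientations [10] also pit one useful edge against many harmful ones. The difficulty here is that no sequence of harmful edges may take the walk more than $\ell$ steps from an exit.

The *counter* restarts an AUSO many times using few additional coordinates. It relaxes the hypersink replacement of [11].

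**Organization of paper.** Section 2 gives definitions. Section 3 constructs counters, and Section 4 uses them to generate reshuffles. Section 5 defines the guarded path and proves the lower bound, apart from one lemma that is proved in Section 6. Section 7 treats nice and decomposable AUSOs. Section 8 lists open problems.

## 2 Orientations of the Hypercube

Logarithms are to base 2. We assume that $n$ is sufficiently large. All $o(1)$ terms tend to 0 with $n$, uniformly in $k$ and $\ell$.

We identify an orientation $A$ of the $n$-cube with its *outmap*: $A(\mathbf x)_i=1$ if the $i$-th edge at $\mathbf x\in\{0,1\}^n$ is outgoing. It is an $n$-AUSO if it is acyclic and every subcube has exactly one sink. We say that coordinate $i$ *wants* the value $x_i\oplus A(\mathbf x)_i$. Thus an edge is outgoing exactly when its coordinate does not have the value it wants.

▶ **Lemma 1** (Szabó and Welzl [12]). *A map $A:\{0,1\}^n\to\{0,1\}^n$ is the outmap of an orientation with a unique sink in every subcube if and only if for all $\mathbf x\neq\mathbf x'$ there is an $i$ with $x_i\ne x'_i$ and $A(\mathbf x)_i\ne A(\mathbf x')_i$.*

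▶ **Lemma 2** (Products [11]). *Let $A$ be an AUSO, and for each of its vertices $\mathbf x$ let $B_{\mathbf x}$ be an $m$-AUSO. Then $(\mathbf x,\mathbf y)\mapsto(A(\mathbf x),B_{\mathbf x}(\mathbf y))$ is an AUSO.*

An orientation is *triangular* if, in some order of the coordinates, the value wanted by each coordinate depends only on the earlier ones. By Lemma 2, it is then an AUSO. The *rank* of a vertex is the number of coordinates from the first outgoing one to the end of the order, and is 0 at the sink. No edge increases the rank, and the first outgoing edge decreases it.

▶ **Definition 3** (Erosion). An ordered group of coordinates *erodes* if each of them wants 1 exactly when an earlier coordinate of the group is 1.

This triangular orientation is the path AUSO of [6], with 0 and 1 exchanged. Only the first 1 of an eroding group can change to 0.

▶ **Definition 4** (Layered AUSOs [6]). An AUSO is $(k,\ell)$-*layered* if its vertices can be partitioned into possibly empty sets $L_0,\dots,L_k$ such that $L_0$ consists of the sink, no edge leads to a layer of larger index, and every non-sink vertex has a directed path of length at most $\ell$ to a layer of smaller index.

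▶ **Lemma 5** ([6, Lemma 26]). *From any vertex of a $(k,\ell)$-layered $n$-AUSO, Random-Edge reaches the sink in at most $k\ell n^\ell$ expected steps.*

It is convenient to run Random-Edge in *rounds*. A round picks one of the $n$ coordinates uniformly at random and gives it the value it wants. The rounds that change the vertex are the steps of Random-Edge.

## 3 Random-Edge on Counters

A *counter* has integer parameters $j\ge1$, $q\ge100$ and $N$, where $N+1\le2^{j/2}$. It has $m=20q^2j$ coordinates, divided into two equal halves. We write its vertices as sets $Z\subseteq[m]$.

We fix sets $R_1,\dots,R_{N+1}$ of size $qj$, lying alternately in the two halves, any two of which share at most $j$ elements. To see that they exist, divide each half into $qj$ groups of size $10q$, and let each set take one random element from each group of its half. Two sets share $j$ or more elements with probability at most $\binom{qj}{j}(10q)^{-j}\le(e/10)^j$, and there are fewer than $2^j$ pairs.

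Let $F_0=\emptyset$, and let $F_t=R_t\cup R_{t+1}$ for $1\le t\le N$. The *level* $\operatorname{lev}(Z)$ is the largest $t\in[N]$ with $|Z\setminus F_t|\le j$, or 0 if there is none. Adding elements to a set cannot raise its level. For $t'>t\geq 1$, only one of $R_{t'},R_{t'+1}$ lies in the same half as $R_t$, so $|R_t\cap F_{t'}|\le j$. Hence

$$|Z\cap R_t|>2j\quad\Longrightarrow\quad\operatorname{lev}(Z)\le t. \tag{1}$$

▶ **Definition 6** (Admissible orientations). Let $W$ be a linearly ordered subset of $F_t$. For $i\in W$, let $Z_{<i}$ be obtained from $Z$ by deleting $i$ and all later elements of $W$. In the orientation $B_t^W$, coordinate $i$ wants 1 if and only if $i\in W$ and $\operatorname{lev}(Z_{<i})\le t$. Orientations of this form are called *$t$-admissible*.

These orientations are triangular, with the coordinates outside $W$ coming first. The next lemma shows that they can be glued together, and that all other coordinates can be reoriented freely whenever the level changes.

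▶ **Lemma 7** (Gluing). *Let $A_0,\dots,A_N$ be AUSOs of a common dimension, possibly 0. For every $t$ and every vertex $\mathbf x$ of $A_t$, let $B_{t,\mathbf x}$ be $t$-admissible. Then*

$$C(\mathbf x,Z)=(A_t(\mathbf x),B_{t,\mathbf x}(Z)),\qquad\text{where } t=\operatorname{lev}(Z),$$

*is an AUSO. No edge of $C$ lowers the level, and every vertex of level less than $N$ has more than $j$ outgoing counter edges.*

**Proof.** Let $(\mathbf x,Z)$ have level $t$, and let $D$ be the set of elements of $Z$ that want 0. We claim that $\operatorname{lev}(D)\le t$. This is clear if $D=Z$. Otherwise, let $i$ be the first element of $Z$ that wants 1. Then $D\supseteq Z_{<i}$ and $\operatorname{lev}(Z_{<i})\le t$, which proves the claim. Thus $|D\setminus F_{t'}|>j$ for every $t'>t$. This gives the statement about outgoing edges.

We next verify the condition of Lemma 1. For two vertices of the same level it follows from Lemma 2. Suppose that $(\mathbf x',Z')$ has level $t'>t$. As $|Z'\setminus F_{t'}|\le j$, some $i\in D\setminus F_{t'}$ does not belong to $Z'$. Its edge is outgoing at $(\mathbf x,Z)$. It is incoming at $(\mathbf x',Z')$, because coordinates outside $F_{t'}$ want 0 there. So $i$ is the required coordinate.

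If the two vertices are adjacent, this also shows that their edge points to the higher level. A directed cycle would therefore lie within one level, which Lemma 2 excludes. ◀

For $1\le t<N$, the *release orientation* of level $t$ is $B_t^W$ with $W=R_{t+1}$ in a fixed order. It empties $R_t$ while filling $R_{t+1}$.

▶ **Lemma 8.** *Let $1\le t<N$. Start Random-Edge on the release orientation at a set $Z$ of level $t$ with $|Z\cap R_t|\ge10j$. With probability at least $1-2e^{-j/2}$, the first set of a different level that it reaches has level $t+1$ and contains at least $20j$ elements of $R_{t+1}$.*

**Proof.** Only elements of $R_{t+1}$ are ever inserted. The first stage lasts until $|Z\cap R_t|=2j$. Before that, by (1), the level is $t$ and all of $R_{t+1}$ wants 1.

Consider the steps in $R_t\cup R_{t+1}$ made after $|Z\cap R_t|$ has fallen to $10j$. While $|Z\cap R_{t+1}|<30j$, each of them is a deletion with probability at most $10j/(10j+70j)=1/8$. If the stage ends with $|Z\cap R_{t+1}|<30j$, then $8j$ deletions occurred within $38j$ such steps. By Hoeffding's inequality, this has probability at most $\Pr[\mathrm{Bin}(38j,1/8)\ge8j]\le e^{-j/2}$.

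The second stage, which may be empty, lasts until the level changes. It starts with $|Z\setminus R_{t+1}|\le3j$. While the level is $t$, we have $|Z\setminus R_{t+1}|\ge|Z\setminus F_{t+1}|>j$. So the stage contains at most $2j$ deletions outside $R_{t+1}$, and at least $j+1$ such deletions are available at each step.

At most $2j+1$ deletions inside $R_{t+1}$ are available. Indeed, if $i$ is preceded by $2j+1$ elements of $Z\cap R_{t+1}$, then $\operatorname{lev}(Z_{<i})\le t+1$ by (1). Equality is impossible, as $Z_{<i}\setminus F_{t+1}=Z\setminus F_{t+1}$. So $i$ wants 1.

Each deletion is thus outside $R_{t+1}$ with probability at least $1/3$. The probability of more than $10j$ deletions inside $R_{t+1}$ is at most $\Pr[\mathrm{Bin}(12j,1/3)\le2j]\le e^{-j/2}$.

If neither bad event occurs, at least $20j$ elements of $R_{t+1}$ remain. The level has increased, and by (1) it is $t+1$. ◀

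## 4 Clocks and Reshuffles

Fix $\gamma=10^{-6}$. A counter that runs by itself provides a long walk of linear outdegree.

▶ **Lemma 9** (Clocks). *There are an AUSO of dimension at most $n/4$ and a starting vertex such that, with probability $1-o(1)$, all vertices visited in the first $2^{\gamma n/4}$ steps of Random-Edge have outdegree at least $\gamma n$.*

**Proof.** Take a counter with $q=100$, $j=\lceil\gamma n\rceil$ and $N=\lceil2^{j/4}\rceil+2$. Glue the release orientations, using $W=\emptyset$ in levels 0 and $N$. Start at $R_1$, which has level 1. By Lemma 8, the walk visits all of the levels $1,\dots,N$, except with probability at most $2Ne^{-j/2}=o(1)$. Lemma 7 bounds the outdegrees. ◀

We call this AUSO the *clock*. Following the idea of Matoušek and Szabó [8], we use it to reshuffle other coordinates. Give each clock vertex $\mathbf x$ an independent random *label*, all from the same distribution, and consider an $n$-AUSO with vertices $(\mathbf x,\mathbf y)$. We say that the walk is *clocked* as long as the following have held since it began:

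- The $\mathbf x$-edges are oriented as in the clock, and at least $\gamma n$ of them are outgoing.
- The orientation of the $\mathbf y$-edges is determined by $\mathbf y$ and the label of $\mathbf x$.

A step that changes $\mathbf x$ is a *tick*. Each round of a clocked walk is a tick with probability at least $\gamma$. As the clock is acyclic, the label reached by a tick is independent of the history of the walk. From now on, probabilities include the choice of labels.

For a positive function $\Phi(\mathbf y)$ and a label $\theta$, define the *drift*

$$\Delta_\theta(\mathbf y)=\sum_{\mathbf y\to\mathbf y'}\left(\frac{\Phi(\mathbf y')}{\Phi(\mathbf y)}-1\right),$$

where the sum is over the $\mathbf y$-edges that are outgoing under $\theta$.

▶ **Definition 10** (Stable states). A state $\mathbf y$ is *stable* for $\Phi$ if there is an $\alpha\ge0$ such that $\Delta_\theta(\mathbf y)\le\alpha$ for all $\theta$, and $\mathbb E_\theta[\Delta_\theta(\mathbf y)]\le-\alpha/\gamma$.

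In particular, a state whose drift is nonpositive under every label is stable.

▶ **Lemma 11.** *Let $\beta\geq 0$. Condition on the history up to a round at which the state is $\mathbf y_0$, and run the walk until some stopping time. Suppose that before this time the walk is clocked, and each state is either stable or satisfies $\Phi\Delta_\theta\le\beta$ for all $\theta$. Then the stopped walk reaches $\Phi\ge M$ within $T$ rounds with probability at most $(\Phi(\mathbf y_0)+\beta T/n)/M$.*

**Proof.** Let $\kappa(\mathbf y)=\alpha/(\gamma n)$ at a stable state, with $\alpha$ as in Definition 10, and let $\kappa(\mathbf y)=0$ elsewhere. As $\Delta_\theta\ge-n$, we have $\kappa\le1$. Let $V=(1-\kappa)\Phi$ immediately after a tick. Let $V=\Phi$ initially and after every other round. Denote by $V'$ the value one round later.

Consider a stable state. Immediately after a tick the label is fresh, so

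$$\mathbb E[V']\le\Phi\cdot(1+\mathbb E_\theta[\Delta_\theta]/n)\le(1-\kappa)\Phi=V.$$

At other times, whatever the label is, $\mathbb E[V']\le\Phi\cdot(1+\alpha/n-\gamma\kappa)=V$. At a state that is not stable, $\mathbb E[V']\le V+\beta/n$.

Stop the walk also when $\Phi\ge M$ first holds. Ticks do not change $\Phi$, so $V=\Phi$ at that moment. The claim follows from Markov's inequality. ◀

## 5 The Lower Bound

We first define the main building block. For $\ell\ge2$, let

$$r=\lceil10\log^3n\rceil,\qquad a=\left\lfloor\frac n{10r}\right\rfloor,\qquad g=\left\lceil\frac{\ell}{\log^2n}\right\rceil,\qquad h=\ell-2g\ge0,\qquad\lambda=\frac{\gamma a}{108}.$$

For fixed $\ell$ we simply have $g=1$.

A *guarded path* consists of a group $Y$ of $h$ coordinates and of $r$ *guards*. Each guard has $g$ coordinates called *flags*, and a *pool* of $a$ coordinates. A group of coordinates is *empty* if all of them are 0, and a flag is *raised* if it is 1. A guard is *active* if it has a raised flag and its pool is not empty. Let $d$ be the number of active guards. The guarded path is *dead* if $d=0$ and $Y$ is empty, and *alive* otherwise.

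▶ **Definition 12** (Guarded path AUSO). For $s\in[r]$, let $d_s$ be the number of active guards other than $s$. In the orientation $G_s$, guard $s$ is *open* if $d_s=1$, or if $d_s=0$ and $Y$ is not empty. No other guard is open. The rules are:

1. In a guard that is not open, the pool wants 0. The flags want 1 if the pool is empty, and erode otherwise.
2. The coordinates of $Y$ want 1 if $d_s\ge1$, and erode otherwise.
3. In an open guard, the flags want 1. The pool wants 1 if some flag is raised, and wants 0 otherwise.

In the *initial state*, $Y$ and all flags are 1, the first two pools contain a single 1 each, and the other pools are empty.

Two active guards protect $Y$ for every $s$. When one of them is lost, an entire pool is likely to be opened, and a single step in it supplies a replacement.

Define the *rank* of a state to be 0 if it is dead, 1 if it is alive with $d\le2$, and $d-1$ if $d\ge3$. It does not depend on $s$.

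▶ **Lemma 13.** *Each $G_s$ is an AUSO. No edge increases the rank, and every alive state has a directed path of length at most $\ell$ to a state of smaller rank.*

**Proof.** List first the guards other than $s$, each with its pool before its flags. Then list $Y$, and finally guard $s$. Whether $s$ is open depends only on earlier coordinates, and in either case its own orientation is triangular. So $G_s$ is an AUSO by Lemma 2.

Under rule 1, a pool cannot grow, and a first flag can be raised only when the pool is empty. Hence only an open guard can become active, and afterwards $d\le2$. In a dead state no guard is open and $Y$ stays empty. So the rank never increases.

If $d\ge3$, at most $g$ steps lower all flags of an active guard other than $s$. If $d\le2$, lower the flags of the active guards other than $s$, one at a time. Now $Y$ erodes, so we can empty it. Then $s$ is not open, and if it is active we can lower its flags too. This reaches a dead state in at most $2g+h=\ell$ steps. ◀

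The next lemma says that Random-Edge finds such a path hardly faster than by guessing. We prove it in Section 6.

▶ **Lemma 14.** *Suppose that, after any history, a clocked walk has a guarded path in its initial state. Suppose that until some stopping time the walk remains clocked and the guarded path is oriented by $G_s$, where $s\in[r]$ is a uniformly distributed part of the label. Then the probability that it dies in the stopped walk within $\frac{n}{\log n}(\lambda/2)^{\ell-1}$ rounds is $o(1)$.*

**The construction.** Let $k\ge2n$, $\ell\ge1$ and $kn^\ell\le2^{cn}$, where $c>0$ is a sufficiently small constant. We use the following coordinates.

- A clock, as in Lemma 9.
- A counter $Z$ with $j=\lceil4\log(kn^\ell)\rceil$, $q=25/\gamma$ and dimension $m=20q^2j$.
- Two *machines*, numbered 0 and 1. Each consists of a guarded path and a *timer* of $2j$ coordinates. If $\ell=1$, we omit the guarded paths and put $r=0$.

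A machine is in its *initial state* if its guarded path is in its initial state and its timer is all 1. It is *done* if its guarded path is dead and its timer is empty. Put

$$\Lambda=m+2j+r,\qquad N=\lfloor k/(2\Lambda)\rfloor.$$

The clock and the pools use at most $n/4+n/5$ coordinates. Everything else uses $O(j+\log^3n)$ coordinates, and $j\le4cn+1$. For small $c$, the total is therefore at most $n$, and $\Lambda\le n/3$. It follows that $N-1\ge k/(6\Lambda)$. Also $N+1\le k\le2^{j/2}$, as a counter requires. We pad to dimension $n$ with coordinates that always want 0.

A label consists of a uniformly random $s\in[r]$, omitted if $\ell=1$, and an independent uniformly random order of $[m]$. In levels 0 and $N$, all $n$ coordinates want 0. In a level $1\le t<N$ the rules are as follows.

- The clock has its own orientation.
- Machine $t\bmod2$ *runs*: its guarded path is oriented by $G_s$, and its timer erodes.
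- Each coordinate of the other machine wants its value in the initial state.
- If the running machine is not done, the counter is *held*: it is oriented by $B_t^W$, where $W=R_t$ is ordered by the label. Otherwise the counter has the release orientation.

For every choice of labels, this is an $n$-AUSO by Lemmas 2, 7 and 13.

▶ **Lemma 15.** *For every choice of labels, the AUSO is $(k,\ell)$-layered.*

**Proof.** Consider a level $1\le t<N$. Let $\rho\le r+2j$ be the sum of the ranks of the running guarded path and timer. It is 0 exactly when the machine is done. Give a vertex the index $m+\rho$ if $\rho>0$. Otherwise give it the rank of $Z$ in the release orientation, which lies in $[m]$ by Lemma 7.

Within the level, no edge increases the index. If $\rho>0$, at most $\ell$ steps in the running machine decrease it. If $\rho=0$, one counter step decreases the index or raises the level. So this level contributes at most $\Lambda$ layers.

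Level 0 is divided in the same way by the rank of $Z$. Level $N$ is divided by Hamming weight into the sink and at most $n$ further layers. Placing higher levels in lower layers, we obtain at most $N\Lambda+n\le k$ layers besides the sink. ◀

We start the walk with the clock at its starting vertex, both machines in their initial states, $Z=R_1$, and the padding at 0. Let

$$T=\begin{cases}\frac n{\log n}(\lambda/2)^{\ell-1}&\text{if }\ell\ge2,\\ jn&\text{if }\ell=1,\end{cases}\qquad\qquad T^*=\lfloor(N-1)T/2\rfloor\le kn^\ell.$$

An *accident* is any of the following events in a level $1\le t<N$.

- **(a)** The outdegree of the clock falls below $\gamma n$.
- **(b)** While the counter is held, $|Z\cap R_t|$ falls to $10j$.
- **(c)** The running machine becomes done while the other machine is not in its initial state.
- **(d)** The released counter leaves level $t$ other than to a set of level $t+1$ with at least $20j$ elements of $R_{t+1}$.

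Until the first accident or level $N$, the walk is clocked and, by (1), visits the levels consecutively. Each level $t$ begins with $|Z\cap R_t|\ge20j$ and with its running machine in the initial state, and it ends only after that machine is done.

▶ **Lemma 16.** *The probability of an accident in the first $T^*$ rounds is $o(1)$.*

**Proof.** The ticks form a Random-Edge walk on the clock, so Lemma 9 handles (a) when $c\le\gamma/4$. We bound the probability that the first accident occurs in a given level $t$ and is of another type.

For (b), let $X=|Z\cap R_t|$ and $\Phi=2^{-X}$. By (1), a coordinate of $R_t$ that is preceded by $2j+1$ elements of $Z\cap R_t$ wants 1. Hence $\Delta_\theta\le2j+1\le3j$ for every label.

If $10j<X\le20j$, then at least $(q-20)j$ elements of $R_t$ are missing from $Z$. Under a random order, each wants 1 with probability at least $(X-2j)/(X+1)\ge1/2$, and then contributes $-1/2$ to the drift. Thus

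$$\mathbb E_\theta[\Delta_\theta]\le3j-(q-20)j/4\le-3j/\gamma,$$

and the state is stable. If $X>20j$, then $\Phi\Delta_\theta\le3j2^{-20j}$. By Lemma 11, (b) has probability at most $(1+3jT^*/n)2^{-10j}$.

For (c), a timer that starts at all 1 needs $2j$ steps and has one outgoing edge at a time. It empties within $jn$ rounds with probability at most $\Pr[\mathrm{Bin}(jn,1/n)\ge2j]\le e^{-j/3}$. Except with probability at most $ne^{-j}$, these rounds pick every coordinate, which resets the other machine.

For (d), the steps of the released counter form a Random-Edge walk, so Lemma 8 gives the bound $2e^{-j/2}$.

By the choice of $j$, all these bounds are $o(1/k)$. There are fewer than $k$ levels. ◀

▶ **Theorem 17.** *There is a constant $c>0$ such that, for all large $n$ and all $k\ge2n$ and $\ell\ge1$ with $kn^\ell\le2^{cn}$, there are a $(k,\ell)$-layered $n$-AUSO and a starting vertex from which Random-Edge performs at least*

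$$\frac{k}{\log k}\left(\frac{cn}{\log^3n}\right)^{\ell}$$

*steps with probability $1-o(1)$. For $\ell=1$, the bound can be replaced by $ckn$.*

**Proof.** Call a level *short* if it ends before any accident and lasts at most $T$ rounds. Each level is short with probability $o(1)$. This follows from Lemma 14 if $\ell\ge2$, and from the timer estimate above if $\ell=1$. By Markov's inequality, with probability $1-o(1)$ fewer than $(N-1)/2$ levels are short.

Together with Lemma 16, this shows that with probability $1-o(1)$ the first $T^*$ rounds contain no accident and do not reach level $N$. Each round of a clocked walk is a tick with conditional probability at least $\gamma$. By Chernoff's bound, Random-Edge therefore makes at least $\gamma T^*/2=\Omega(kT/\Lambda)$ steps with probability $1-o(1)$. By averaging, the same holds for some fixed choice of labels.

If $\ell=1$, then $\Lambda=O(j)$, and the number of steps is $\Omega(kn)$. If $\ell\ge2$, then $\Lambda=O(\log k+\ell\log n+\log^3n)=O(\ell\log k\log^2n)$, and the number of steps is

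$$\Omega\left(\frac k{\log k}\cdot\frac n{\ell\log^3n}\cdot(\lambda/2)^{\ell-1}\right).$$

As $\lambda=\Theta(n/\log^3n)$ and $\ell\le2^\ell$, the theorem follows after decreasing $c$. ◀

## 6 Random Walk with Reshuffles on the Guarded Path

We now prove Lemma 14. Let $T=\frac n{\log n}(\lambda/2)^{\ell-1}\le n^\ell$. By Lemma 13, we have $d\le2$ throughout. Call a guard *ready* if its pool is empty and it has a raised flag. We first show that the supply of ready guards does not run out.

▶ **Lemma 18.** *In the setting of Lemma 14, with probability $1-o(1)$ at least $r/2$ guards are ready throughout the first $T$ rounds of the stopped walk.*

**Proof.** Call a guard *worn* if at least one of its flags is 0, and *bare* if all of them are 0. Let $u$ be the total number of flags that are 0, and let $p_i$ be the number of 1's in pool $i$. With $H_p=\sum_{v=1}^p1/v$ and $H_0=0$, define

$$\Phi=2^u\prod_{i\text{ bare}}(1+H_{p_i}).$$

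Initially $\Phi=1$. Note that $1+H_a\le\log n$.

The pool of a bare guard never grows, so $\Phi$ increases only when a flag is lowered. Only an active guard has such an edge, and it has at most one. Each of these at most two edges multiplies $\Phi$ by at most $2\log n$. They contribute at most $4\log n$ to the drift.

Every inactive worn guard contributes at most $-1/\log n$, under every label. Indeed, if its pool is empty, one of its flags can be raised, which halves $\Phi$. Otherwise it is bare, and each of the $p$ 1's in its pool wants 0. These edges together contribute $-1/(1+H_p)$.

A state with at least $4\log^2n+2$ worn guards is therefore stable. In any other state,

$$\Phi\Delta_\theta\le(2^g\log n)^{5\log^2n}\cdot4\log n\le2^{gr/10}.$$

A guard that is neither ready nor active is bare. So if fewer than $r/2$ guards are ready, then $\Phi\ge2^{g(r/2-2)}\ge2^{2gr/5}$. Finally, $T\le n^\ell\le2^{g\log^3n}\le2^{gr/10}$. By Lemma 11, the failure probability is at most $(1+2^{gr/5})/2^{2gr/5}=o(1)$. ◀

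**Proof of Lemma 14.** Stop the walk also when the guarded path dies or when fewer than $r/2$ guards are ready. By Lemma 18, it suffices to bound the probability of death in this stopped walk. Let $z$ be the number of 0's in $Y$, and now take

$$\Phi=\lambda^z\psi(d),\qquad\text{where}\quad\psi(2)=1,\quad\psi(1)=\tfrac98,\quad\psi(0)=\lambda.$$

Initially $\Phi=1$, and in a dead state $\Phi=\lambda^{h+1}$. An active guard can become inactive along at most two edges: by losing its only raised flag, or by losing the only 1 in its pool.

*Suppose that $d=2$.* Then $d_s\ge1$ for every $s$, so all of $Y$ wants 1. No guard can become active, and at most four edges make a guard inactive. Hence, under every label,

$$\Delta_\theta\le4\cdot\tfrac18-z(1-1/\lambda).$$

If $z\ge1$, the state is stable. If $z=0$, then $\Phi\Delta_\theta\le1/2$.

*Suppose that $d\le1$ and the state is alive.* At most one edge increases $z$, and at most two decrease $d$. Each multiplies $\Phi$ by at most $\lambda$, so together they contribute at most $3\lambda$ under every label. No other edge increases $\Phi$.

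With probability at least $1/2$, a random $s$ is ready. Then $d_s=d$, so $s$ is open, and all $a$ edges of its pool are outgoing. Each makes $s$ active and multiplies $\Phi$ by at most $8/9$. As $a/18=6\lambda/\gamma$, we get

$$\mathbb E_\theta[\Delta_\theta]\le3\lambda-\frac a{18}\le-\frac{3\lambda}\gamma,$$

and the state is stable.

By Lemma 11, the probability of death within $T$ rounds is at most $(1+T/(2n))/\lambda^{h+1}$. We have $h+1=\ell-1-2(g-1)$ and

$$\lambda^{2(g-1)}\le n^{2\ell/\log^2n}=2^{2\ell/\log n}\le2^{\ell-1}.$$

Thus $\lambda^{h+1}\ge(\lambda/2)^{\ell-1}$, and the probability is at most $1/\lambda+1/(2\log n)=o(1)$. ◀

## 7 Nice and Decomposable AUSOs

The *reachmap* of a vertex $\mathbf x$ is the set of coordinates that are outgoing at $\mathbf x$ or at some vertex reachable from it. An orientation is *$\ell$-nice* if every non-sink vertex has a directed path of length at most $\ell$ to a vertex with a strictly smaller reachmap [4, 13]. Sorting the vertices by the size of their reachmaps shows that an $\ell$-nice $n$-AUSO is $(n,\ell)$-layered. The next lemma is a converse, at the price of additional coordinates.

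▶ **Lemma 19.** *Let $A$ be a $(k,\ell)$-layered $n$-AUSO, where $\ell\ge2$. There is an $\ell$-nice $(n+2k)$-AUSO that is a product with first factor $A$.*

**Proof.** For $t\in[k]$, let $\partial_t$ be the set of vertices of $L_t$ with no out-neighbor in $L_t$. By acyclicity, every vertex of $L_t$ can reach $\partial_t$. Add coordinates $e_t$ and $f_t$. Over a vertex $\mathbf x$ of $A$, let $e_t$ want 1 exactly when $\mathbf x\in\partial_t$. Let $f_t$ want 1 exactly when $e_t=1$ and $\mathbf x\in L_t\setminus\partial_t$. This is an AUSO by Lemma 2.

If $\mathbf x$ is the sink of $A$, all new coordinates want 0, and any step shrinks the reachmap. Otherwise $\mathbf x\in L_t$ for some $t\ge1$, and there are three cases.

- *$e_t=0$.* Then $e_t$ is in the reachmap, since $\partial_t$ is reachable. It leaves the reachmap when $\mathbf x$ moves to a lower layer, which takes at most $\ell$ steps.
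- *$e_t=1$ and $\mathbf x\in\partial_t$.* One step leaves $L_t$, and a second sets $e_t$ to 0 for good.
- *$e_t=1$ and $\mathbf x\notin\partial_t$.* Set $e_t$ to 0, and then set $f_t$ to 0 if necessary. The coordinate $f_t$ was in the reachmap, as it is outgoing either before or after the first step. From now on, $e_t$ can become 1 only in $\partial_t$, from which $L_t\setminus\partial_t$ is unreachable. So $f_t$ is never outgoing again. ◀

▶ **Theorem 20.** *There is a constant $c>0$ such that, for all large $n$ and all $2\le\ell\le cn/\log n$, there are an $\ell$-nice $n$-AUSO and a starting vertex from which Random-Edge performs at least $(cn/\log^3n)^{\ell+1}$ steps with probability $1-o(1)$.*

**Proof.** Apply Theorem 17 in dimension $n'=\lfloor n/5\rfloor$ with $k=2n'$, and then apply Lemma 19. Pad to dimension $n$ with coordinates that always want 0, which preserves niceness. The steps made in the first factor of a product form a Random-Edge walk on that factor, so the lower bound carries over with a smaller $c$. ◀

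We finally explain why an exit that moves was necessary. A subcube is a *hypersink* if no edge leaves it. An AUSO of dimension $n=k\ell$ is *$(k,\ell)$-decomposable* [6] if its coordinates form blocks $B_1,\dots,B_k$ of size $\ell$ such that, for every $i$, the vertices that agree with the sink on $B_i,\dots,B_k$ form a hypersink. Such an AUSO is $(k,\ell)$-layered [6], but Lemma 5 greatly overestimates the walk when $\ell$ is small.

▶ **Theorem 21.** *From any vertex of a $(k,\ell)$-decomposable AUSO, Random-Edge reaches the sink in at most $6k^2\ell!$ expected steps.*

**Proof.** Suppose that the current vertex agrees with the sink on $B_{i+1},\dots,B_k$ and differs from it in $\delta\ge1$ coordinates of $B_i$. Correcting these coordinates gives a vertex of the next hypersink, which is thus the sink of the subcube they span. Hence at least one outgoing edge decreases $\delta$. At most $\ell-\delta$ edges increase it, and edges outside $B_i$ leave it unchanged.

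Let $\tau_0=1$ and $\tau_v=1+v\tau_{v-1}$, so that $\tau_v\le e\cdot v!$. Let $\varphi(\delta)=\sum_{v=\ell-\delta}^{\ell-1}\tau_v$. The changes in $\varphi$ over all outgoing edges sum to at most

$$-\tau_{\ell-\delta}+(\ell-\delta)\tau_{\ell-\delta-1}=-1,$$

where the second term is absent if $\delta=\ell$. So each step decreases $\varphi$ by at least $1/n$ in expectation. The block is therefore corrected within $n\varphi(\ell)\le2en(\ell-1)!\le6k\,\ell!$ expected steps. Summing over the $k$ blocks proves the theorem. ◀

## 8 Concluding remarks and open problems

We showed that the bound $k\ell n^\ell$ is almost tight whenever $k\ge2n$ and $kn^\ell\le2^{cn}$. Random-Edge is polynomial on decomposable AUSOs with blocks of size $O(\log n/\log\log n)$, yet it can be superpolynomial on $\ell$-nice AUSOs as soon as $\ell$ tends to infinity.

Three questions remain. First, can the logarithmic factors be removed, so that the worst case on $\ell$-nice AUSOs is $\Theta(n^{\ell+1})$ for fixed $\ell$? Our loss comes mainly from dividing the coordinates among many pools. Second, can the layering bound be nearly attained by linear programs? Restricting to realizable orientations can matter: Random-Facet is subexponentially slow on Matoušek's AUSOs [9], but quadratic on the realizable ones [3]. Third, does *every* algorithm need $n^{\Omega(\ell)}$ queries on $\ell$-nice AUSOs, for fixed $\ell$?
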